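\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumptions}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1}}
\DeclareMathOperator{\re}{Re}

\title[Nonlinear waves and DNN in every dimension]{Deep neural network approximation of nonlinear waves: Arbitrary dimension and large data}
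\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that ReLU networks approximate analytic solutions of semilinear wave equations in every dimension $d$, uniformly in space and time, with a number of parameters polynomial in $d$ and in the inverse of the error. For short times the hypotheses concern only the data. For long times and large data, the bound persists as long as the solution satisfies analytic estimates in time. This regularity is the exact threshold: under any weaker growth rate of the time derivatives, the conclusion fails already for free waves. The proof adds a damping that turns the wave propagator into a measure of mass at most two in all dimensions, and then extrapolates to zero damping. In dimensions $d=1,2,3$ no analyticity is needed, and we extend a theorem of Mu\~noz and Valenzuela to large data, locally Lipschitz nonlinearities and space-time approximation.
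\end{abstract}

\maketitle

\section{Introduction and Main Results}

\subsection{Approximation of waves via DNN}

Deep neural networks (DNNs) are said to overcome the curse of dimensionality for a PDE if they approximate its solution within $\eps$ using a number of parameters polynomial in $1/\eps$ and in the dimension $d$, provided that the data can be approximated at such a cost. For semilinear heat equations this was proved in \cite{HJKN}, by means of the multilevel Picard method of \cite{HJKNW}; see \cite{AJKP} for space-time estimates. These proofs rely on the heat kernel being a probability measure.

\medskip

The wave kernel is a finite measure only when $d\le3$. In that range, stochastic representations were obtained by Dalang, Mueller and Tribe \cite{DMT}, Bakhtin and Mueller \cite{BM}, Henry-Labord\`ere and Touzi \cite{HLT}, and recently by Chan and Privault \cite{CP}. In arbitrary dimension, Chatterjee \cite{Cha} used Cauchy variables to represent a special family of linear waves, and Cho, Lee, Park, Rim and Welper \cite{CLPRW} approximated linear waves with Barron data through plane wave decompositions. Error estimates for physics informed networks applied to semilinear waves can be found in \cite{LBK}.

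\medskip

The closest work to ours is that of Mu\~noz and Valenzuela \cite[Theorem 4.4]{MV}. They consider $d\le 3$, the nonlinearity $c(t,x)u^p$, and either small data or small times. For each fixed $t$ they obtain a network of polynomial size which approximates the solution on $\{|x|<t\}$. They leave open the treatment of more general nonlinearities, and they single out higher dimensions, together with the cost for large $d$, as the main remaining problem. We address both questions.
\begin{itemize}
\item In every dimension, for analytic data and entire nonlinearities, the cost is polynomial in $d$ and $1/\eps$ for short times, and afterwards for as long as analytic bounds in time hold (Theorem \ref{MT1}).
\item Analyticity in time cannot be replaced by Gevrey regularity, nor by any other weaker growth rate of the derivatives (Theorem \ref{MT2}).
\item For $d\le3$, the theorem of \cite{MV} holds for every bounded Duhamel solution and for nonlinearities that are only locally Lipschitz in $u$, with one network for all times (Theorem \ref{MT3}).
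\end{itemize}

\subsection{Setting}

Let $d\geq1$ and $T>0$. We study real solutions of
\begin{equation}\label{NLW}
\begin{cases}
\partial_{tt}U-\Delta U=F(t,x,U) & \hbox{in } [0,T]\times\R^d,\\
U(0,\cdot)=f_1,\quad \partial_tU(0,\cdot)=f_2 & \hbox{in }\R^d.
\end{cases}
\end{equation}
We write $B_L=\{x\in\R^d:|x|\le L\}$, and $C_b^\infty$ for the smooth functions whose derivatives of all orders are bounded. For a pair $\mu=(\mu_1,\mu_2)$ of finite real measures on $\R^d$, let
\begin{equation}\label{Duh}
\begin{aligned}
\cD_\mu[U](t,x):={}&\int f_1(x+ty)\,\mu_1(dy)+t\int f_2(x+ty)\,\mu_2(dy)\\
&+t^2\int_0^1\!\!\int(1-\theta)F\big(Q,U(Q)\big)\,\mu_2(dy)\,d\theta,
\qquad Q:=\big(\theta t,\,x+(1-\theta)ty\big).
\end{aligned}
\end{equation}
If $d\le3$ and $f_1=0$, Duhamel's formula for \eqref{NLW} reads $U=\cD_\mu[U]$, where $\mu_1=0$ and $\mu_2$ is the fundamental solution at time one, a probability measure on $B_1$. A continuous solution of this identity is called a \emph{Duhamel solution}. This is the notion used in \cite{HLT,MV}.

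\medskip

A DNN $\Phi$ is a finite list of affine maps, which are composed alternately with the componentwise function $\max\{0,\cdot\}$. The resulting function is also denoted by $\Phi$. As in \cite{MV}, the size $\cP(\Phi)$ is the number of nonzero weights and biases, and the depth $\cH(\Phi)$ is the number of hidden layers. If $\Phi$ is not constant then $\cH(\Phi)\le\cP(\Phi)$, so every bound on the size below is also a bound on the depth. Constants denoted by $C$ never depend on $d$ or on the accuracy.

\section{Representation of damped waves}\label{sec:2}

\subsection{The Poisson kernel at complex times}

For $g\in C_b^\infty(\R^d)$ let
\begin{equation}\label{Lambda}
\Lambda g:=\frac1{2\sqrt\pi}\int_0^\infty\big(g-e^{s\Delta}g\big)s^{-3/2}\,ds .
\end{equation}
For $z\neq0$ with $|\arg z|<\pi/4$, define a complex mixture of Gaussian measures by
\[
\pi_z:=\int_0^\infty k_z(s)\,\mathcal N(0,2sI_d)\,ds,\qquad k_z(s):=\frac{z}{2\sqrt\pi}\,s^{-3/2}e^{-z^2/(4s)}.
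\]
We use the classical facts on subordination \cite[Section IX.11]{Yos}. The Fourier transform of $\pi_z$ is $e^{-z|\xi|}$. Convolution with $\pi_z$ is a holomorphic semigroup on the bounded uniformly continuous functions, its generator equals $-\Lambda$ on $C_b^\infty$, and $\Lambda^2=-\Delta$ there. The measure $\pi_z$ is symmetric, and $\pi_{tz}$ is its image under $y\mapsto ty$ for $t>0$.

\begin{lemma}\label{lem:pi}
For all $d\ge1$, $|\arg z|<\pi/4$ and $\ell>0$,
\[
|\pi_z|(\R^d)\le\frac{|z|}{\sqrt{\re (z^2)}},\qquad |\pi_z|(\R^d\setminus B_\ell)\le\frac{2|z|\sqrt d}{\ell}.
\]
\end{lemma}

\begin{proof}
With $r=\sqrt{\re (z^2)}$ one has $|k_z|=|z|r^{-1}k_r$, and $k_r$ is a probability density. By Chebyshev's inequality, the second quantity is at most
\[
\frac{|z|}{2\sqrt\pi}\int_0^\infty s^{-3/2}\min\{1,2ds\ell^{-2}\}\,ds=\frac{|z|}{2\sqrt\pi}\cdot\frac{4\sqrt{2d}}{\ell}.\qedhere
\]
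\end{proof}

\subsection{Duhamel's formula in every dimension}

Replace $\partial_t$ by $\partial_t+a\Lambda$ in \eqref{NLW}:
\begin{equation}\label{damped}
(\partial_t+a\Lambda)^2U_a-\Delta U_a=F(t,x,U_a),\qquad U_a(0)=f_1,\quad (\partial_t+a\Lambda)U_a(0)=f_2 .
\end{equation}
The linear propagators are now $e^{-at\Lambda}\cos(t\Lambda)$ and $e^{-at\Lambda}\sin(t\Lambda)/\Lambda$. For $a\in[2,3]$, their kernels at time one are
\[
\mu_1^a:=\frac12(\pi_{a+i}+\pi_{a-i}),\qquad \mu_2^a:=\frac12\int_{-1}^1\pi_{a+i\sigma}\,d\sigma .
\]
These measures are real, and Lemma \ref{lem:pi} gives
\begin{equation}\label{mu}
|\mu_j^a|(\R^d)\le\sqrt{5/3}<2,\qquad |\mu_j^a|(\R^d\setminus B_\ell)\le 7\sqrt d/\ell,\qquad j=1,2 .
\end{equation}
We shall use \eqref{damped} only in its integral form $U_a=\cD_{\mu^a}[U_a]$. By \eqref{mu}, this identity can be sampled with weights that do not grow with $d$.

\begin{remark}
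Wave equations with a damping $\Lambda\partial_t$ arise in fluid-structure interaction; see Kuan and \v Cani\'c \cite{KC}. Regularizing an unstable problem by an artificial term is the idea of quasi-reversibility \cite{LL}. Here we do not let $a\to0$, because Lemma \ref{lem:pi} gives no bound for $a\le1$. We keep $a\in[2,3]$ and recover $U_0$ by polynomial extrapolation.
\end{remark}

\section{Nonlinear waves: analytic dependence on the damping}\label{sec:3}

Extrapolation requires bounds on $U_a$ for complex $a$. We obtain them from a Cauchy--Kovalevskaya argument in a scale of Banach spaces, in the tradition of \cite{Nir}. The norms have to be chosen so that no constant depends on $d$.

Let $|D^mg(x)|$ be the Euclidean norm of the tensor formed by all $d^m$ partial derivatives of order $m$. For complex valued $g\in C_b^\infty(\R^d)$ and $r>0$, put
\[
|g|_n:=\max_{m+2j=n}\ \sup_{x\in\R^d}|D^m\Delta^jg(x)|,\qquad \|g\|_r:=\sum_{n\ge0}\frac{r^n}{n!}|g|_n .
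\]

\begin{lemma}[Analytic calculus]\label{lem:calc}
The following hold in every dimension.
\begin{enumerate}
\item[(i)] $\|gh\|_r\le\|g\|_r\|h\|_r$.
\item[(ii)] If $\|\Delta^kg\|_\infty\le AR^{2k}(2k)!$ for all $k\geq0$, then $\|g\|_{1/(22R)}\le4A$.
\item[(iii)] If $z\in\mathbb C$ and $\|g\|_{r+22|z|}<\infty$, then the $k$-th term of the series
\[
E(z)g:=\sum_{k\ge0}\frac{(-z)^k}{k!}\Lambda^kg
\]
has $\|\cdot\|_r$-norm at most $2^{-k}\|g\|_{r+22|z|}$. If moreover $|\arg z|<\pi/4$, then $E(z)g=\pi_z*g$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $n=m+2j$. By Leibniz's rule, $D^n(gh)$ is a sum over the subsets $S$ of the $n$ indices, where the indices in $S$ differentiate $g$ and the others differentiate $h$. The tensor $D^m\Delta^j(gh)$ is obtained by contracting $j$ disjoint pairs of indices. A pair inside $S$ produces a Laplacian on $g$, and a pair outside $S$ produces one on $h$. The remaining pairs contract one factor against the other. By Cauchy--Schwarz, such a contraction has Euclidean norm at most the product of the two norms. Hence $|gh|_n\le\sum_k\binom nk|g|_k|h|_{n-k}$, which gives (i).

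\smallskip

(ii) Let $Z$ be a standard Gaussian vector and let $\mathrm{He}_\gamma$ be the Hermite polynomials, which are orthogonal with $\E\,\mathrm{He}_\gamma(Z)^2=\gamma!$. For $|\gamma|=m$,
\[
\partial^\gamma e^{s\Delta}h(x)=(2s)^{-m/2}\,\E\big[h(x+\sqrt{2s}Z)\mathrm{He}_\gamma(Z)\big].
\]
This derivative occurs $m!/\gamma!$ times in $D^m$. Bessel's inequality therefore gives
\[
|D^me^{s\Delta}h|\le\sqrt{m!}\,(2s)^{-m/2}\|h\|_\infty .
\]
For $m\ge1$ and $\tau>0$, apply this to the resolvent formula
\[
h=\frac1{\Gamma(m)}\int_0^\infty s^{m-1}e^{-s}e^{s\tau\Delta}(1-\tau\Delta)^mh\,ds .
\]
We obtain
\[
|D^mh|\le b_m\tau^{-m/2}\|(1-\tau\Delta)^mh\|_\infty,\qquad b_m:=\frac{\sqrt{m!}\,\Gamma(m/2)}{2^{m/2}\Gamma(m)} .
\]
Here $b_m\le2$, because $b_1,b_2\le2$ and $b_{m+2}/b_m=\frac14\sqrt{(m+2)/(m+1)}$. Take $h=\Delta^jg$, $n=m+2j$ and $\tau=(2nR)^{-2}$. For $i\le m$ we have $\|\Delta^{i+j}g\|_\infty\le A(2nR)^{2i+2j}$, so that
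\[
|D^m\Delta^jg|\le2(2nR)^m\cdot 2^mA(2nR)^{2j}\le2A(11R)^nn! .
\]
The last bound is immediate when $m=0$. Summing in $n$ proves (ii).

\smallskip

(iii) One has $|g-e^{s\Delta}g|_n\le\min\{2|g|_n,s|g|_{n+2}\}$. Splitting \eqref{Lambda} at $s=\kappa^2$ gives
\[
|\Lambda g|_n\le\kappa|g|_{n+2}+2\kappa^{-1}|g|_n .
\]
Since $r\mapsto\|g\|_r$ has nonnegative Taylor coefficients, $\partial_r^2\|g\|_r\le2\kappa^{-2}\|g\|_{r+\kappa}$. Thus $\|\Lambda g\|_r\le4\kappa^{-1}\|g\|_{r+\kappa}$. Using this $k$ times with $\kappa/k$ in place of $\kappa$,
\[
\|\Lambda^kg\|_r\le(4k/\kappa)^k\|g\|_{r+\kappa}\le k!\,(11/\kappa)^k\|g\|_{r+\kappa}.
\]
The choice $\kappa=22|z|$ proves the first claim. For the second, apply Taylor's formula to $s\mapsto\pi_{sz}*g$ on $[0,1]$. The remainder of order $k$ is at most $|\pi_z|(\R^d)|z|^k\|\Lambda^kg\|_\infty/k!$, which tends to zero.
\end{proof}

\begin{assumptions}[Analytic data]\label{ass:an}
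One has $F(t,x,u)=\sum_{j\ge0}c_j(t,x)u^j$, and the functions $f_1,f_2,c_j$ are real and belong to $C_b^\infty$. There are $A,R>0$ and $\bar c_j\ge0$ such that $G(s):=\sum_j\bar c_js^j$ is entire and, for $i=1,2$ and all $j,k,m\geq0$,
\begin{equation}\label{an}
\|\Delta^kf_i\|_\infty\le AR^{2k}(2k)!,\qquad \|\partial_t^m\Delta^kc_j\|_{L^\infty([0,T]\times\R^d)}\le\bar c_jR^{m+2k}m!\,(2k)! .
\end{equation}
We set $\rho:=1/(22R)$ and $A_1:=32A(1+T)$.
\end{assumptions}

This covers polynomial nonlinearities with analytic coefficients, as well as the sine-Gordon and Liouville equations.

\begin{prop}\label{prop:CK}
Let $a_*\ge6$. Suppose that Assumptions \ref{ass:an} hold and that
\begin{equation}\label{small}
RT\le\frac1{2000(a_*+1)},\qquad 2T^2G(2A_1)\le A .
\end{equation}
Then there is a holomorphic map $(t,a)\mapsto U_a(t)\in C_b^\infty(\R^d)$ on $\{|t|<2T,\ |a|<a_*\}$, real for real $(t,a)$, such that:
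\begin{enumerate}
\item $\|U_a(t)\|_{\rho/2}\le A_1$;
\item $U_0$ is the unique smooth solution of \eqref{NLW};
\item $U_a=\cD_{\mu^a}[U_a]$ on $[0,T]\times\R^d$ for every $a\in[2,3]$.
\end{enumerate}
\end{prop}

\begin{proof}
By \eqref{an} and Lemma \ref{lem:calc}(ii), the Taylor series of $c_j$ at $t=0$ represents $c_j$ on $[0,T]$ and extends it to $|t|<2T$, with $\|c_j(t)\|_\rho\le8\bar c_j$. Let $r\le\rho$. By Lemma \ref{lem:calc}(i), on the ball $\|u\|_r\le A_1$ the map $u\mapsto F(t,\cdot,u)$ is bounded by $8G(A_1)$ and has Lipschitz constant at most $8G'(A_1)\le8G(2A_1)/A_1$.

Set $r(t):=\rho-22(a_*+1)|t|$, so that $r(t)\ge\rho/2$ by \eqref{small}. Let $\mathcal X$ be the set of holomorphic maps $u$ from the bidisc to $C_b^\infty$ with $\|u(t,a)\|_{r(t)}\le A_1$. It is complete for the distance $\sup_{t,a}\|u-v\|_{r(t)}$. Define
\[
E_1(t,a):=\frac{E((a+i)t)+E((a-i)t)}2,\qquad E_2(t,a):=\frac12\int_{-1}^1E((a+i\sigma)t)\,d\sigma,
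\]
\[
\mathcal Tu(t,a):=E_1(t,a)f_1+tE_2(t,a)f_2+t^2\int_0^1(1-\theta)E_2\big((1-\theta)t,a\big)F\big(\theta t,\cdot,u(\theta t,a)\big)\,d\theta .
\]
Since $r(t)+22|(a+i\sigma)(1-\theta)t|\le r(\theta t)$, Lemma \ref{lem:calc}(iii) applies to each term. All the series converge uniformly in $\|\cdot\|_{\rho/2}$, so $\mathcal Tu$ is holomorphic, and
\[
\|\mathcal Tu(t,a)\|_{r(t)}\le8A(1+2T)+32T^2G(A_1)\le A_1 .
\]
In the same way, $\mathcal T$ has Lipschitz constant at most $32T^2G(2A_1)/A_1\le1/2$. Let $U_a(t)$ be its fixed point in $\mathcal X$. It satisfies (1). It is real for real $(t,a)$, because $\mathcal T$ preserves this property.

For $a=0$, the identity $\Lambda^2=-\Delta$ gives
\[
E_1(t,0)=\sum_k\frac{t^{2k}\Delta^k}{(2k)!},\qquad tE_2(t,0)=\sum_k\frac{t^{2k+1}\Delta^k}{(2k+1)!},
\]
and termwise differentiation shows that $U_0$ solves \eqref{NLW}. Uniqueness follows from the energy inequality in backward light cones, since $F$ is locally Lipschitz in $u$. Finally, for $a\in[2,3]$ and $t>0$, the last claim of Lemma \ref{lem:calc}(iii) identifies $\mathcal T$ with $\cD_{\mu^a}$.
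\end{proof}

\section{Main results}\label{sec:4}

We first fix a way of measuring how well the data are approximated. Let $\alpha\ge2$ and $0\le\beta\le\alpha$. The restriction $\beta\le\alpha$ is harmless, since depth is bounded by size.

\begin{definition}
A function $g$ \emph{has cost at most $K\ge1$ on a set $\Omega$} if for every $\delta\in(0,1]$ there is a DNN $\Phi$ with
\[
\sup_\Omega|g-\Phi|\le\delta,\qquad\cP(\Phi)\le K\delta^{-\alpha},\qquad\cH(\Phi)\le K\delta^{-\beta}.
\]
\end{definition}

\begin{assumptions}\label{ass}
Let $d\ge1$. We consider the following conditions.
\begin{enumerate}
\item[(a)] Analytic data: Assumptions \ref{ass:an} hold.
\item[(b)] DNN approximation of the data: there are $B\ge1$ and $p,q\ge0$ such that, for all $L\ge1$, the functions $f_1,f_2$ on $B_L$ and the function $F$ on $[0,T]\times B_L\times[-A_1,A_1]$ have cost at most $Bd^pL^q$.
\item[(c)] No loss of analyticity before time $T$: problem \eqref{NLW} has a smooth solution $U$ and, for some $M\ge1$,
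\[
\|\partial_t^kU\|_{L^\infty([0,T]\times\R^d)}\le MR^kk!\qquad\hbox{for all }k\ge0 .
\]
\end{enumerate}
\end{assumptions}

\begin{remark}[On the meaning of (c)]
Condition (c) involves no smallness. After enlarging $R$, it holds whenever $U$ is smooth and $U(t),\partial_tU(t)$ satisfy, for all $t\le T$, the conditions imposed on $f_1,f_2$ in Assumptions \ref{ass:an}. Indeed, the time derivatives of $U$ at time $t$ are determined by the equation and by this pair. Restarting the construction of Proposition \ref{prop:CK} at $t$, for a short time, bounds them through Cauchy's estimates.
\end{remark}

\begin{theorem}[Universal approximation in every dimension]\label{MT1}
Let $d\ge1$, $L\ge1$ and $\eps\in(0,1]$. In each of the following cases there is a DNN $\Phi$ such that
\begin{equation}\label{err}
\sup_{0\le t\le T,\ |x|\le L}|U(t,x)-\Phi(t,x)|\le\eps ,
\end{equation}
with the indicated number of parameters.
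\begin{enumerate}
\item Short times. Let $\nu\in(0,1]$. There is $\delta_0=\delta_0(\nu,\alpha,\beta,q)>0$ such that, if (a) and (b) hold, $RT\le\delta_0$ and $2T^2G(2A_1)\le A$, then the smooth solution $U$ exists and
\[
\cP(\Phi)\le C(dL)^\eta\,\eps^{-(\alpha+\beta+2q)-\nu}.
\]
\item Arbitrary times and large data. Under (a), (b) and (c),
\[
\cP(\Phi)\le C(dLM/\eps)^\eta .
\]
\item Balls of fixed radius, and in particular the light cone. Under (a) and (c) alone,
\[
\cP(\Phi)\le C\,d\,(M/\eps)^\eta .
\]
\end{enumerate}
In (1) and (2) the constants $C,\eta$ depend only on $A,R,G,T,B,p,q,\alpha,\beta$, and in (1) also on $\nu$. In (3) they depend only on $A,R,G,T,L$.
\end{theorem}

Both inequalities required in (1) hold for all $T$ below a threshold independent of $d$. In (2), $L$ and $M$ may grow polynomially with $d$, so the cube $[-1,1]^d$ is included.

\begin{remark}[Size of the class of data]
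If $|g|\le1$ is measurable, then $f_1=\pi_1*g$ satisfies \eqref{an} with $A=R=2$. This follows from $\Delta^kf_1=(-1)^k\partial_z^{2k}(\pi_z*g)|_{z=1}$, Lemma \ref{lem:pi} and Cauchy's estimates on $|z-1|=1/2$.

The example shows that (b) cannot be dropped from (1) or (2). Let $g$ be equal to a sign $\sigma_v$ on the orthant containing $v\in\{\pm1\}^d$. By Lemma \ref{lem:pi}, $\sigma_vf_1(8\sqrt d\,v)\ge1/2$. By Lemma \ref{lem:count} below, for large $d$ and suitable signs, accuracy $1/4$ for $U(0,\cdot)=f_1$ on $B_{8d}$ requires $2^{d/3}$ parameters.
\end{remark}

Our second result states that the constant $R$ in (c) cannot be replaced by any sequence tending to infinity, however slowly.

\begin{theorem}[Analyticity is the threshold]\label{MT2}
Let $R_k\ge1$ with $R_k\to\infty$, and take $T=1$, $F=0$, $f_1=0$. For every large $d$ there are a function $f_2$ and a number $\eps_d\in(0,1)$, with $\log(1/\eps_d)=o(d)$, such that:
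\begin{enumerate}
\item conditions (a) and (b) hold with absolute constants;
\item the solution satisfies $\|\partial_t^kU\|_{L^\infty(\R\times\R^d)}\le R_k^kk!$ for all $k\ge0$;
\item every DNN with $\sup_{|x|<1}|U(1,x)-\Phi(x)|\le\eps_d$ has $\cP(\Phi)\ge e^{cd}$, where $c>0$ is absolute.
\end{enumerate}
In particular, no bound polynomial in $d$ and $1/\eps$ holds, whatever the depth and the weights.
\end{theorem}

Since $G=0$ in this example, it also shows that some restriction on $RT$ is necessary in Theorem \ref{MT1}(1). In the physical dimensions, neither smoothness nor smallness is required.

\begin{theorem}[Large data in dimensions $1,2,3$]\label{MT3}
Let $d\le3$, $f_1=0$ and $\cC=\{(t,x):0\le t\le T,\ |x|+t\le2T\}$. Let $U$ be a Duhamel solution on $\cC$, with $|U|\le A_1$ for some $A_1>0$. Suppose that $f_2$ on $B_{2T}$ and $F$ on $\cC\times[-A_1,A_1]$ are continuous and have finite cost, and that $F$ is Lipschitz in $u$, uniformly on this set. Then for every $\nu\in(0,1]$ there is $C$ such that, for all $\eps\in(0,1]$, some DNN satisfies
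\[
\sup_{\cC}|U-\Phi|\le\eps,\qquad\cP(\Phi)\le C\eps^{-\alpha-\beta-\nu},\qquad\cH(\Phi)\le C\eps^{-\beta-\nu}.
\]
\end{theorem}

\begin{remark}[Comparison with \cite{MV}]
Theorem \ref{MT3} contains \cite[Theorem 4.4]{MV}. Indeed, $\cC$ contains $\{|x|\le t\le T\}$, and $c(t,x)u^p$ has finite cost whenever $c$ does, by (N3) below. If $\beta=0$, this requires an arbitrarily small increase of $\beta$.

The exponent computed in \cite{MV} for the nonlinear case is $2+\max\{\alpha,\beta,7\}$. Ours is smaller when $\beta<2$ or $\alpha+\beta<9$. For data networks of logarithmic depth it is $\alpha+\nu$, essentially the exponent of the data. In general the solution is no cheaper than the data: a radial free wave in $d=3$ satisfies $U(t,0)=tf_2(te_1)$.
\end{remark}

The proofs are arranged as follows. Section \ref{sec:A} collects the facts on networks, including the passage from pointwise to uniform estimates. Section \ref{sec:B} treats the equation $U=\cD_\mu[U]$ for general finite measures and proves Theorem \ref{MT3}. Section \ref{sec:C} applies that result to damped waves and proves Theorem \ref{MT1}. Section \ref{sec:D} proves Theorem \ref{MT2}.

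\medskip

Several questions remain. We do not know the best exponent $\eta$ in Theorem \ref{MT1}(2), nor how it must grow with $T$. For large data and long times, (c) is a hypothesis on the solution, and it would be useful to verify it, uniformly in $d$, for classes of defocusing equations. Finally, our results concern the existence of networks and say nothing about training.

\appendix

\section*{Supplementary Material}

\section{Deep Neural Networks: review and uniform estimates}\label{sec:A}

\subsection{Review of DNN operations}

We use the following standard facts.
\begin{enumerate}
\item[(N1)] A composition $\Phi_1\circ\Phi_2$ has size at most $2\cP(\Phi_1)+2\cP(\Phi_2)$ and depth $\cH(\Phi_1)+\cH(\Phi_2)+1$. For networks of equal depth, linear combinations and parallelizations keep the depth and at most add the sizes. A scalar network $\Phi$ can be lengthened by $h$ layers with resulting size at most $2\cP(\Phi)+4h$. The identity of $\R^n$ with $h$ hidden layers has size at most $2n(h+1)$. See \cite[Appendix A]{MV}.
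\item[(N2)] Fixing the variable $t$, or substituting $x+ty$ for $x$ and $\theta t$ for $t$, changes only the bias or one column of the first layer. It therefore at most doubles the size.
\item[(N3)] For $A\geq1$, the product of two numbers in $[-A,A]$ is approximated within $\delta\le1$ by a DNN of size and depth $O(\log(2A/\delta))$ \cite{Yar}; see also \cite[Appendix A]{MV}.
\item[(N4)] The maximum and the minimum of two numbers are DNNs. By Batcher's sorting network \cite{Bat}, the minimum and the median of $N$ numbers are DNNs of depth $O(\log^2(2N))$ and size $O(N\log^2(2N))$.
\end{enumerate}

\begin{lemma}[Sign patterns]\label{lem:count}
Let $x_1,\dots,x_N\in\R^d$, where $N\ge d^3$ and $N$ exceeds an absolute constant. There is $\sigma\in\{\pm1\}^N$ such that every DNN with $\sigma_i\Phi(x_i)>0$ for all $i$ has $\cP(\Phi)\ge N^{1/3}$.
\end{lemma}

\begin{proof}
Let $S=N^{1/3}\ge d$. In a network of size at most $S$, delete repeatedly the hidden neurons whose incoming weights and bias all vanish. Unless the function is constant, we are left with one of at most $S^{CS}$ architectures, each having at most $S$ parameters and $S$ neurons. Each architecture has VC dimension $O(S^2)$ \cite{GJ}. By Sauer's lemma, the total number of sign patterns is at most $S^{CS}(N+1)^{CS^2}$, which is less than $2^N$.
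\end{proof}

\subsection{From pointwise to uniform approximation}

Our hypotheses give no bound on the Lipschitz constants of the data networks, so a covering argument is not available. We use instead a majority vote together with the Vapnik--Chervonenkis inequality. This device comes from the derandomization of real circuits; see \cite{CKKLW,Juk}.

\begin{lemma}[Median of random DNNs]\label{lem:median}
Let $g$ be continuous on $\Omega\subset\R^n$ and let $1\le H\le S$. Let $X$ be a random DNN of size at most $S$ and depth at most $H$, with $\PP(|X(y)-g(y)|>\eps)\le1/4$ for each $y\in\Omega$. Then there is a DNN $\Phi$ such that, for an absolute constant $C$,
\[
\sup_\Omega|g-\Phi|\le\eps,\qquad\cP(\Phi)\le CnHS\log^3(2nS),\qquad\cH(\Phi)\le H+C\log^2(2nS).
\]
\end{lemma}

\begin{proof}
Consider the events $\{|X(y)-g(y)|>\eps\}$, with $y$ in a countable dense subset of $\Omega$. We bound the number $\Pi(N)$ of patterns that they induce on $N$ fixed outcomes $X^1,\dots,X^N$.

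A family of $k$ affine functions on $\R^{n+1}$ has at most $(k+1)^{n+1}$ patterns of positivity. Classify the points $(y,v)\in\R^{n+1}$ according to which neurons in the first layers of the $N$ networks are active. At most $NS$ neurons have a nonzero incoming weight. On each class the inputs of the second layers are affine, so the classification can be refined layer by layer. At the end, refine it once more using the $2N$ functions $\pm(X^i(y)-v)-\eps$. Taking $v=g(y)$, we obtain
\[
\Pi(N)\le(2NS+1)^{(n+1)(H+1)}.
\]

Now draw $N$ independent copies of $X$. By \cite[Theorem 12.5]{DGL}, the probability that the empirical frequency of some event differs from its probability by more than $1/5$ is at most $8\Pi(N)e^{-N/800}$. This is less than one for some odd $N\le CnH\log(2nS)$. Hence there are $N$ outcomes such that, at every $y$ of the dense set, more than half of them are within $\eps$ of $g(y)$. Their median is within $\eps$ of $g$ on that set, and by continuity on $\Omega$. The size and depth follow from (N1) and (N4).
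\end{proof}

\section{Universal approximation: finite Duhamel kernels}\label{sec:B}

\subsection{Setting}

Let $d\ge1$, $L,\ell>0$ and $\cC=\{(t,x):0\le t\le T,\ |x|+\ell t\le L\}$. If $(t,x)\in\cC$ and $|y|\le\ell$, then $x+ty\in B_L$ and the point $Q$ in \eqref{Duh} belongs to $\cC$.

\begin{prop}\label{prop:MLP}
Let $\mu_1,\mu_2$ be real measures on $B_\ell$ of total variation at most $2$. Suppose that $f_1,f_2$ on $B_L$ and $F$ on $\cC\times[-A_1,A_1]$ are continuous, are bounded by $A_2$, and have cost at most $K$. Suppose also that $F$ is $A_2$-Lipschitz in $u$. Let $\eps,\nu\in(0,1]$, and let $U$ be continuous with
\[
|U|\le A_1,\qquad|U-\cD_\mu[U]|\le\eps\qquad\hbox{on }\cC .
\]
Then there is a DNN $\Phi$ such that
\[
\sup_\cC|U-\Phi|\le C\eps,\qquad\cP(\Phi)\le C(dK)^{2+\nu}\eps^{-\alpha-\beta-\nu},\qquad\cH(\Phi)\le CdK\eps^{-\beta-\nu},
\]
where $C$ depends only on $A_1,A_2,T,\alpha,\beta,\nu$.
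\end{prop}

Theorem \ref{MT3} is the case $\ell=1$, $L=2T$, applied with $\eps/C$ in place of $\eps$. To prove the proposition we use the multilevel Picard construction of \cite{HJKNW,HJKN}, with a large fixed base and with the accuracy of the data adapted to the level.

\subsection{Proof of the error estimate}

Let $b\ge2$ be an integer, to be chosen depending only on $\nu$. Let $n_*\geq0$ be the least integer with $b^{-n_*}\le\eps$. Then $\eps\le b^{1-n}$ for $n\le n_*$.

\step{1. The random networks.} Write $\mu_i=w_i\mathbf p$, where $\mathbf p$ is a probability measure on $B_\ell$ and $|w_i|\le4$. Let $Z$ have law $\mathbf p$, let $\theta$ be independent and uniform on $[0,1]$, and put $Q=(\theta t,x+(1-\theta)tZ)$. Then $\cD_\mu[U]=\E Y$, where
\[
Y(t,x):=w_1(Z)f_1(x+tZ)+w_2(Z)\big[tf_2(x+tZ)+(1-\theta)t^2F(Q,U(Q))\big].
\]
Set $X_{-1}=Y_{-1}=0$. For $l\ge0$, obtain $Y_l$ from $Y$, keeping the same $(\theta,Z)$, through three substitutions:
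\begin{itemize}
\item $f_1,f_2,F$ are replaced by their networks of accuracy $b^{-l}$;
\item each of the three multiplications by $t$ is replaced by a network (N3) of accuracy $b^{-l}$;
\item $U(Q)$ is replaced by the projection of $X_{l-1}(Q)$ onto $[-A_1,A_1]$, using a copy of $X_{l-1}$ independent of $(\theta,Z)$.
\end{itemize}
Here $X_n$ is defined by
\begin{equation}\label{Xn}
X_n:=\sum_{l=0}^n(2b)^{-2(n-l)}\sum_{i=1}^{(2b)^{2(n-l)}}(Y_l-Y_{l-1})^{(l,i)},
\end{equation}
and the superscripts denote independent copies. For each outcome, $X_n$ and $Y_n$ are DNNs in the variables $(t,x)$.

\step{2. Mean square error.} There is $C_0\ge\max\{1,A_1\}$, depending only on $A_1,A_2,T$, such that on $\cC$
\[
|Y|\le C_0,\qquad|Y_l-Y|\le C_0\big(b^{-l}+t\,|X_{l-1}(Q)-U(Q)|\big)\quad(l\ge0).
\]
Let $\lambda:=100C_0^2b^4T$ and $\|V\|_*:=\sup_\cC e^{-\lambda t}(\E V(t,x)^2)^{1/2}$. Put $y_l:=\|Y_l-Y\|_*$ and $e_l:=\|X_l-U\|_*$. Condition on $(\theta,Z)$ and use $t^2\int_0^1e^{2\lambda\theta t}d\theta\le T\lambda^{-1}e^{2\lambda t}$. This gives
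\begin{equation}\label{yn}
y_n\le C_0b^{-n}+\frac{e_{n-1}}{10b^2}.
\end{equation}
By telescoping, $\E X_n=\E Y_n$. Separating bias and variance in \eqref{Xn}, we find
\begin{equation}\label{en}
e_n\le\eps+y_n+\sum_{l=0}^n(2b)^{l-n}(y_l+y_{l-1}).
\end{equation}
We claim that $y_n\le2C_0b^{-n}$ and $e_n\le10C_0b^{1-n}$ for $-1\le n\le n_*$. Both bounds are clear for $n=-1$. If they hold below $n$, then \eqref{yn} gives the first one, and \eqref{en} gives
\[
e_n\le b^{-n}\big(b+2C_0+4C_0(1+b)\big)\le10C_0b^{1-n}.
\]
By Chebyshev's inequality, at each point of $\cC$,
\begin{equation}\label{cheb}
\PP\big(|X_{n_*}-U|>20C_0be^{\lambda T}\eps\big)\le1/4 .
\end{equation}

\subsection{Computation of DNN parameters}

Passing from $X_{n-1}$ to $X_n$ adds at most $CK(n+1)b^{\beta n}$ layers, where $C$ may depend on $b$. Hence $\cH(X_n)\le CK(n+1)^2b^{\beta n}$, and this depth is not random.

Let $S_n$ be the largest size of $X_0,\dots,X_n$ over all outcomes, with $S_{-1}=0$, and let $D:=CdK(n_*+1)^3$. The network $Y_l-Y_{l-1}$ is built by a fixed number of operations (N1) and (N2). Its components are one copy each of $X_{l-1}$ and (if $l\geq1$) $X_{l-2}$, the data, product and projection networks, and identities that carry $(t,x)$ through the layers. Since $\beta\le\alpha$, the components other than the two copies have total size at most $Db^{\alpha l}$.

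All terms of an inner sum in \eqref{Xn} have the same depth. We add them first, and only then bring the $n+1$ sums to a common depth. Therefore, for an \emph{absolute} constant $C_1$ and $n\le n_*$,
\[
S_n\le C_1\sum_{l=0}^n(2b)^{2(n-l)}\big(S_{l-1}+Db^{\alpha l}\big).
\]
Choose $b$ with $b^2\ge C_1$ and $b^{\nu/4}\ge8$, and let $\Gamma:=8b^\alpha$. Then $\Gamma\ge4C_1$, and $(2b)^2\le\Gamma/2$ because $\alpha\ge2$. If $S_l\le4C_1D\Gamma^l$ for $l<n$, then
\[
S_n\le C_1\sum_{l=0}^n(\Gamma/2)^{n-l}\,2D\Gamma^l\le4C_1D\Gamma^n .
\]
By induction this bound holds up to $n_*$. Since $b^{n_*}\le b/\eps$,
\[
\cP(X_{n_*})\le CdK\eps^{-\alpha-\nu/3},\qquad\cH(X_{n_*})\le CK\eps^{-\beta-\nu/3}.
\]
Lemma \ref{lem:median} and \eqref{cheb} now prove Proposition \ref{prop:MLP}. \qed

\section{Universal approximation in every dimension}\label{sec:C}

\subsection{Proof of Theorem \ref{MT1}, short times}

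Let $\nu'\in(0,1]$ be a small number, fixed at the end. Set
\[
a_*:=51\cdot17^{1/\nu'},\qquad\delta_0:=\frac1{2000(a_*+1)}.
\]
Proposition \ref{prop:CK} then provides the family $U_a$, and $U=U_0$.

\step{1. Extrapolation to zero damping.} For $J\ge1$ take the nodes $a_j=2+j/J$, $0\le j\le J$. Let $\lambda_j=\prod_{i\ne j}a_i/(a_i-a_j)$ be the Lagrange weights for evaluation at $0$. Then
\[
\sum_{j=0}^J|\lambda_j|\le\sum_{j=0}^J\frac{(3J)^J}{j!\,(J-j)!}=\frac{(6J)^J}{J!}\le17^J .
\]
The function $a\mapsto U_a(t,x)$ is holomorphic and bounded by $A_1$ for $|a|<a_*$. On $[2,3]$ it therefore differs by at most $A_1(3/a_*)^J$ from its Taylor polynomial of degree $J$ at $0$. The weights $\lambda_j$ reproduce the value of this polynomial at $0$. Hence, on $[0,T]\times\R^d$,
\begin{equation}\label{extra}
\Big|U-\sum_{j=0}^J\lambda_jU_{a_j}\Big|\le A_1(51/a_*)^J=A_117^{-J/\nu'}.
\end{equation}
Choose the least $J\ge1$ for which the right side is at most $\eps/2$. Then $17^J\le C\eps^{-\nu'}$.

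\step{2. Networks for the damped waves.} Let $\delta\in(0,1]$ and $a\in[2,3]$, and let $\mu$ be the restriction of $\mu^a$ to $B_\ell$. For $|u|\le A_1$ we have $|F|\le G(A_1)$ and $|\partial_uF|\le G'(A_1)$. By \eqref{mu} and Proposition \ref{prop:CK}(3), the choice $\ell=C\sqrt d/\delta$ gives $|U_a-\cD_\mu[U_a]|\le\delta$.

Apply Proposition \ref{prop:MLP} with radius $L+\ell T$, so that its cone contains $[0,T]\times B_L$. By (b) we may take $K=Bd^p(L+\ell T)^q\le Cd^{p+q/2}L^q\delta^{-q}$. We obtain a DNN $\Phi_a$ and a constant $C_2\ge1$ with
\[
\sup_{[0,T]\times B_L}|U_a-\Phi_a|\le C_2\delta,\qquad\cP(\Phi_a)\le C(dL)^\eta\,\delta^{-(\alpha+\beta+2q)-(q+1)\nu'} .
\]

\step{3. Counting DNN sizes.} Take $\delta=17^{-J}\eps/(2C_2)$ and $\Phi=\sum_j\lambda_j\Phi_{a_j}$. Then \eqref{err} follows from \eqref{extra}. We have $\delta^{-1}\le C\eps^{-1-\nu'}$ and $J+1\le C\eps^{-\nu'}$. By (N1), $\cP(\Phi)\le C(dL)^\eta\eps^{-s}$ with
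\[
s=\nu'+(1+\nu')\big(\alpha+\beta+2q+(q+1)\nu'\big).
\]
For $\nu'$ small in terms of $\nu,\alpha,\beta,q$, this is at most $\alpha+\beta+2q+\nu$. \qed

\subsection{Stable analytic continuation}

Analytic continuation under an a priori bound is H\"older stable; see \cite{Tre} for a modern account. We need this classical fact in the form of a linear formula.

\begin{lemma}\label{lem:cont}
Let $0<T_0\le T$ and $R>0$. For real $\varphi\in C^\infty([0,T])$ set $[\varphi]:=\sup_{k\geq0}\|\varphi^{(k)}\|_\infty/(R^kk!)$. There is $\gamma=\gamma(T_0,T,R)>0$ with the following property. For every $\delta\in(0,1/2]$ and $t\in[0,T]$ there are at most $\delta^{-\gamma}$ points $\tau_j\in[0,T_0]$ and real weights $w_j$, with $\sum_j|w_j|\le\delta^{-\gamma}$, such that
\[
\Big|\varphi(t)-\sum_jw_j\varphi(\tau_j)\Big|\le3\delta[\varphi]\qquad\hbox{whenever }[\varphi]<\infty .
\]
\end{lemma}

\begin{proof}
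The function $\varphi$ extends holomorphically to $\Omega=\{z:\operatorname{dist}(z,[0,T])<1/(2R)\}$, where it is bounded by $2[\varphi]$. The harmonic measure of the slit $[0,T_0]$ in $\Omega\setminus[0,T_0]$ is positive and continuous, and it tends to one at the slit. It is therefore at least some $\vartheta\in(0,1)$ on $(T_0,T]$. Let $m=\sup_{[0,T_0]}|\varphi|$. The two-constants theorem gives
\[
|\varphi(t)|\le m^\vartheta(2[\varphi])^{1-\vartheta}\le2\delta[\varphi]+\delta^{-1/\vartheta}m .
\]
For the last inequality, distinguish whether or not $m\le2\delta^{1/\vartheta}[\varphi]$.

Let $(\tau_j)$ be a grid of $[0,T_0]$ with mesh at most $\delta^{1+1/\vartheta}/R$ and at most $2+RT_0\delta^{-1-1/\vartheta}$ points. Since $|\varphi'|\le R[\varphi]$,
\[
|\varphi(t)|\le3\delta[\varphi]+\delta^{-1/\vartheta}\max_j|\varphi(\tau_j)| .
\]
Give the space of pairs $(\varphi,v)$ the norm $3\delta[\varphi]+\delta^{-1/\vartheta}\max_j|v_j|$. On the subspace $v_j=\varphi(\tau_j)$, the functional $\varphi(t)$ has norm at most one. By the Hahn--Banach theorem it extends with the same norm. The extension has the form $\Theta(\varphi)+\sum_jw_jv_j$, with $|\Theta(\varphi)|\le3\delta[\varphi]$ and $\sum_j|w_j|\le\delta^{-1/\vartheta}$. Since $\delta\le1/2$, the constants are absorbed by taking $\gamma$ large.
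\end{proof}

\begin{lemma}\label{lem:time}
Assume (c), and let $0<T_0\le T$ and $W\ge1$. Suppose that for all $\tau\in[0,T_0]$ and $\delta'\in(0,1]$, the function $U(\tau,\cdot)$ is approximated within $\delta'$ on $B_L$ by a DNN of size at most $W(\delta')^{-s}$. Then \eqref{err} holds for a DNN of size at most $CW(M/\eps)^\eta$, where $C,\eta$ depend only on $T_0,T,R,s$.
\end{lemma}

\begin{proof}
Fix $t\in[0,T]$. Apply Lemma \ref{lem:cont} with $\delta=\eps/(12M)$, and take $\delta'=\eps\delta^\gamma/4$. The points and weights do not depend on $x$, and $[U(\cdot,x)]\le M$. Combining the networks for $U(\tau_j,\cdot)$ with the weights $w_j$, we obtain a DNN $\Psi_t$ with
\[
\sup_{B_L}|U(t,\cdot)-\Psi_t|\le3\delta M+\delta^{-\gamma}\delta'=\eps/2 .
\]
Let $(t_i)$ be a grid of $[0,T]$ with mesh at most $\eps/(4MR)$ and at most $CM/\eps$ points. Define
\[
\Phi(t,x):=\min_i\big(\Psi_{t_i}(x)+MR|t-t_i|\big).
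\]
The solution is $MR$-Lipschitz in time. Hence every term in the minimum is at least $U(t,x)-\eps/2$, and the term with $t_i$ nearest to $t$ is at most $U(t,x)+\eps$. The size bound follows from (N1) and (N4).
\end{proof}

\subsection{Proof of Theorem \ref{MT1}, arbitrary times}

Choose $T_0\le T$, independent of $d$, for which case (1) applies with $\nu=1$. By uniqueness, the solution constructed there coincides with $U$ on $[0,T_0]$. By (N2), the hypothesis of Lemma \ref{lem:time} holds with $W=C(dL)^\eta$ and $s=\alpha+\beta+2q+1$. This proves (2). \qed

\subsection{Proof of Theorem \ref{MT1}, balls of fixed radius}

Choose $T_0\le T$ for which Proposition \ref{prop:CK} applies with $a_*=6$. For $\tau\le T_0$, the function $g=U(\tau,\cdot)$ satisfies
\begin{equation}\label{Dk}
|D^kg|\le A_1k!\,(2/\rho)^k\qquad\hbox{on }\R^d .
\end{equation}
By Lemma \ref{lem:time}, it suffices to approximate $g$ on $B_L$ within $\delta$ with size $Cd\delta^{-s}$, for some fixed $s$.

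\step{1. A small ball.} For $|y|\le1$, Taylor's formula and \eqref{Dk} give
\[
g(\rho y/4)=\sum_{k\ge0}\langle\mathsf T_k,y^{\otimes k}\rangle,\qquad|\mathsf T_k|\le A_12^{-k}.
\]
Let $h\in(0,1/2]$ and discard the terms with $k>N:=\lceil\log_2(1/h)\rceil$. The error is at most $A_1h$.

For $1\le k\le N$ we decompose $\mathsf T_k$ greedily, as in the regularity lemma of Frieze and Kannan \cite{FK}. As long as the current remainder $\mathsf T$ satisfies $|\langle\mathsf T,v^{\otimes k}\rangle|>h$ for some unit vector $v$, subtract from it $\langle\mathsf T,v^{\otimes k}\rangle v^{\otimes k}$. Each subtraction lowers $|\mathsf T|^2$ by more than $h^2$. Consequently, on $B_1$ the polynomial $\langle\mathsf T_k,y^{\otimes k}\rangle$ is within $h$ of a sum of at most $A_1^2h^{-2}$ terms $c\,(v\cdot y)^k$, with $|c|\le A_1$.

Each $(v\cdot y)^k$ is approximated within $h^3$ by piecewise linear interpolation of the power on $[-1,1]$, with size $C(d+Nh^{-3})$. The total error is at most $CNh\le Ch^{1/2}$, and the total size is at most $Cdh^{-6}$. Thus $g$ is approximated within $\delta$ on $B_{\rho/4}$ with size $Cd\delta^{-12}$.

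\step{2. Continuation along rays.} For $x\in B_L$, the function $\varphi(\sigma)=g(\sigma x)$ satisfies $|\varphi^{(k)}|\le A_1(2L/\rho)^kk!$ by \eqref{Dk}. Apply Lemma \ref{lem:cont} at the point $1$, with $(T_0,T,R)$ replaced by $(\min\{1,\rho/(4L)\},1,2L/\rho)$. Up to an error $3\delta A_1$, it expresses $g(x)$ as $\sum_jw_jg(\tau_jx)$. Here $\tau_jx\in B_{\rho/4}$, and $\tau_j,w_j$ do not depend on $x$. Inserting the network of Step 1 with accuracy $\delta^{\gamma+1}$ gives error $C\delta$ and size $Cd\delta^{-13\gamma-12}$. This proves (3). \qed

\section{Failure of polynomial bounds beyond analyticity}\label{sec:D}

We prove Theorem \ref{MT2}. The mechanism is focusing, the classical obstruction to $L^p$ estimates for waves \cite{Lit}. We let exponentially many waves focus at time one, at different points and with arbitrary signs.

\step{1. One focusing wave.} Let $d\ge4$. Let $\omega$ be uniform on the unit sphere, and let $r$ be independent of $\omega$, with $r-8d$ binomial of parameters $(d,1/2)$. Thus $8d\le r\le9d$. The function
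\[
\psi(t,x):=\E\,e^{ir(t+x\cdot\omega)}
\]
solves the free wave equation and is entire in $t$. For real $t$, its real part $\phi(t,x)=\E[\cos(rt)\cos(rx\cdot\omega)]$ is even in $t$, and $\phi(0,0)=1$.

Let $n=d/2-1\ge1$. The Bessel function satisfies $|J_n|\le1$, and $\Gamma(n+1)\le n^n$. Hence
\[
|\E e^{is\omega_1}|=\Gamma(n+1)(2/s)^n|J_n(s)|\le(d/s)^n\le2^{1-d/2}\qquad\hbox{for }s\ge2d .
\]
Averaging first in $\omega$, we obtain for real $t$
\begin{equation}\label{far}
|\partial_t^k\psi|\le(9d)^k\quad\hbox{everywhere},\qquad|\partial_t^k\psi|\le2^{1-d/2}(9d)^k\quad\hbox{if }|x|\ge1/4 .
\end{equation}
Moreover, there are absolute constants $\kappa\in(0,1/10]$ and $r_0\in(0,1/100]$ such that
\begin{equation}\label{late}
|\psi(t,x)|\le2e^{-2\kappa d}\qquad\hbox{for }x\in\R^d,\ t\in\mathbb C,\ \operatorname{dist}(t,[1,2])\le r_0 .
\end{equation}
Indeed, if $|x|\ge1/4$, the same argument gives the bound $2^{1-d/2}e^{9dr_0}\le2e^{-d/5}$. If $|x|<1/4$, average first in $r$. This gives $\psi=\E\,\chi(t+x\cdot\omega)^d$, where $\chi(\tau)=e^{8i\tau}(1+e^{i\tau})/2$. On $[3/4,9/4]$ one has $|\chi(\tau)|=|\cos(\tau/2)|<1$. By continuity, $|\chi|\le e^{-2\kappa}$ within distance $r_0$ of this interval, for small $\kappa$ and $r_0$.

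\step{2. Superposition.} Let $N=\lfloor e^{\kappa d}\rfloor$. By comparison of volumes, a maximal $1/2$-separated subset of the open unit ball has at least $2^d$ points. Choose $N$ of them, $x_1,\dots,x_N$. For large $d$, let $\sigma$ be the signs given by Lemma \ref{lem:count}. Define
\[
U(t,x):=m_d\sum_{i=1}^N\sigma_i\big[\phi(t-1,x-x_i)-\phi(t+1,x-x_i)\big],\qquad m_d:=\frac16\inf_{k\ge0}\frac{R_k^kk!}{(9d)^k}\le\frac16 .
\]
This is a free wave with $U(0,\cdot)=0$. Each $x$ is at distance less than $1/4$ from at most one $x_i$, and $N2^{1-d/2}\le2$. By \eqref{far},
\[
|\partial_t^kU|\le6m_d(9d)^k\le R_k^kk! ,
\]
which is assertion (2).

Set $\eps_d:=m_d/4$. Given $R'>0$, there is $k_0$ such that $R_k\ge R'$ for $k\ge k_0$. Then
\[
\frac1{6m_d}=\sup_k\frac{(9d)^k}{R_k^kk!}\le\max\big\{(9d)^{k_0},e^{9d/R'}\big\}.
\]
Since $R'$ is arbitrary, $\eps_d>0$ and $\log(1/\eps_d)=o(d)$.

\step{3. The data.} We have $f_2=-2m_d\sum_i\sigma_i\partial_t\phi(1,\cdot-x_i)$, and $\Delta\phi=\partial_t^2\phi$. By \eqref{late} and Cauchy's estimates,
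\[
\|\Delta^kf_2\|_\infty\le4m_dNe^{-2\kappa d}\,\frac{(2k+1)!}{r_0^{2k+1}}\le\frac{e^{-\kappa d}}{r_0}\Big(\frac2{r_0}\Big)^{2k}(2k)! .
\]
Thus (a) holds with $A=1/r_0$ and $R=2/r_0$.

We turn to (b). If $\delta\ge e^{-\kappa d}/r_0$, the zero network approximates $f_2$ within $\delta$. Otherwise $N\le1/(r_0\delta)$. In that case write
\[
\partial_t\phi(1,x)=g(|x|^2),\qquad g(v)=-\E\big[r\sin r\,\cos(r\sqrt v\,\omega_1)\big].
\]
The function $g$ is $(9d)^3$-Lipschitz on $[0,\infty)$. Interpolate piecewise linearly the square of each coordinate of $x-x_i$ on $[-L-1,L+1]$, and the function $g$ on $[0,(L+2)^2]$. On $B_L$, this approximates $g(|x-x_i|^2)$ within $\delta/N$ by a DNN of bounded depth and of size polynomial in $d$, $L$ and $N/\delta$. Summing in $i$ gives (b), with $\beta=0$ and absolute constants $B,p,q,\alpha$. This proves assertion (1).

\step{4. The lower bound.} By \eqref{far} and \eqref{late},
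\[
\big|m_d^{-1}U(1,x_i)-\sigma_i\big|\le N2^{1-d/2}+2Ne^{-2\kappa d}\le4e^{-\kappa d}\le1/2
\]
for large $d$. A DNN that is within $\eps_d$ of $U(1,\cdot)$ on the open unit ball therefore satisfies $\sigma_i\Phi(x_i)>0$ for all $i$. By the choice of $\sigma$,
\[
\cP(\Phi)\ge N^{1/3}\ge e^{\kappa d/4}.
\]
This proves assertion (3) and completes the proof of Theorem \ref{MT2}. \qed

\begin{thebibliography}{HJKNW20}

\bibitem[AJKP24]{AJKP} J. Ackermann, A. Jentzen, B. Kuckuck and J. L. Padgett, \emph{Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations}, arXiv:2406.10876.

\bibitem[Bat68]{Bat} K. E. Batcher, \emph{Sorting networks and their applications}, Proc. AFIPS Spring Joint Computer Conference, 1968.

\bibitem[BM10]{BM} Y. Bakhtin and C. Mueller, \emph{Solutions of semilinear wave equation via stochastic cascades}, arXiv:0911.5450.

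\bibitem[Cha13]{Cha} S. Chatterjee, \emph{Stochastic solutions of the wave equation}, arXiv:1306.2382.

\bibitem[CKKLW95]{CKKLW} F. Cucker, M. Karpinski, P. Koiran, T. Lickteig and K. Werther, \emph{On real Turing machines that toss coins}, Proc. 27th ACM Symposium on Theory of Computing, 1995.

\bibitem[CLPRW25]{CLPRW} W. Cho, K. Lee, N. Park, D. Rim and G. Welper, \emph{Learning low rank neural representations of hyperbolic wave dynamics from data}, arXiv:2510.25123.

\bibitem[CP26]{CP} J. J. Y. Chan and N. Privault, \emph{Probabilistic representation and classical solutions of wave equations with complex polynomial nonlinearities}, arXiv:2606.18919.

\bibitem[DGL96]{DGL} L. Devroye, L. Gy\"orfi and G. Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}, Springer, 1996.

\bibitem[DMT08]{DMT} R. C. Dalang, C. Mueller and R. Tribe, \emph{A Feynman--Kac-type formula for the deterministic and stochastic wave equations}, arXiv:0710.2861.

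\bibitem[FK99]{FK} A. Frieze and R. Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica 19 (1999).

\bibitem[GJ95]{GJ} P. W. Goldberg and M. R. Jerrum, \emph{Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers}, Machine Learning 18 (1995).

\bibitem[HJKN20]{HJKN} M. Hutzenthaler, A. Jentzen, T. Kruse and T. A. Nguyen, \emph{A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations}, SN Partial Differ. Equ. Appl. 1 (2020).

\bibitem[HJKNW20]{HJKNW} M. Hutzenthaler, A. Jentzen, T. Kruse, T. A. Nguyen and P. von Wurstemberger, \emph{Overcoming the curse of dimensionality in the numerical approximation of semilinear parabolic partial differential equations}, Proc. R. Soc. A 476 (2020).

\bibitem[HLT21]{HLT} P. Henry-Labord\`ere and N. Touzi, \emph{Branching diffusion representation for nonlinear Cauchy problems and Monte Carlo approximation}, Ann. Appl. Probab. 31 (2021).

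\bibitem[Juk20]{Juk} S. Jukna, \emph{Coin flipping in dynamic programming is almost useless}, arXiv:2012.12798.

\bibitem[KC21]{KC} J. Kuan and S. \v Cani\'c, \emph{Deterministic ill-posedness and probabilistic well-posedness of the viscous nonlinear wave equation describing fluid-structure interaction}, arXiv:2104.03434.

\bibitem[LBK24]{LBK} B. Lorenz, A. Bacho and G. Kutyniok, \emph{Error estimation for physics-informed neural networks approximating semilinear wave equations}, preprint, 2024.

\bibitem[Lit63]{Lit} W. Littman, \emph{The wave operator and $L_p$ norms}, J. Math. Mech. 12 (1963).

\bibitem[LL69]{LL} R. Latt\`es and J.-L. Lions, \emph{The Method of Quasi-Reversibility}, American Elsevier, 1969.

\bibitem[MV24]{MV} C. Mu\~noz and N. Valenzuela, \emph{Bounds on the approximation error for deep neural networks applied to dispersive models: Nonlinear waves}, arXiv:2405.13566.

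\bibitem[Nir72]{Nir} L. Nirenberg, \emph{An abstract form of the nonlinear Cauchy--Kowalewski theorem}, J. Differential Geom. 6 (1972).

\bibitem[Tre20]{Tre} L. N. Trefethen, \emph{Quantifying the ill-conditioning of analytic continuation}, BIT 60 (2020).

\bibitem[Yar17]{Yar} D. Yarotsky, \emph{Error bounds for approximations with deep ReLU networks}, Neural Networks 94 (2017).

\bibitem[Yos80]{Yos} K. Yosida, \emph{Functional Analysis}, 6th ed., Springer, 1980.

\end{thebibliography}

\end{document}
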